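# Variance Collapse in Backdoored CNNs: All Training Times, Sharp Constants and Provable Trigger Localization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Poisoned inputs tend to have less variable hidden representations than clean inputs. Al Masba, Nishino and Liu gave a variance gap of Ω(1/C) for a two-layer CNN with C channels trained for polynomially many steps. Under one added restriction on the learning rate η, we prove a gap of at least (1−o(1))Λ²/C at every step T after an initial phase. Here Λ = log(ηT/K) and K is the number of features. For small initialization the gap equals (1+o(1))Λ²(1/K+1/C) up to stretched-exponential times. This gives the exact threshold at which poisoned variance drops faster than clean variance, and corrects the earlier criterion. We also show that this gap reflects the class of the poisoned images, whereas pooling and normalization reveal a collapse caused by the trigger itself. With many features, the variance of the normalized embedding falls by a factor of at least five asymptotically, and dispersion minimization provably locates the trigger.**

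***Index Terms*—Backdoor attacks, variance collapse, feature learning, gradient descent, trigger localization**

## I. Introduction

A patch backdoor makes a classifier output a chosen label whenever a small trigger is present [2]. Al Masba, Nishino and Liu [1] locate the trigger by pasting each patch of a poisoned image onto clean backgrounds and selecting the patch whose embeddings vary least.

Their main theorem supports this method in the two-layer model of Li and Liu [3]. It states that poisoned samples have smaller representation variance than clean samples. Under a further assumption, it states that their variance also drops more from the input to the hidden layer. The theorem covers polynomial training times. It does not determine the size of the effect or show that localization succeeds.

Our contributions are:

- **All training times.** We remove the upper bound on the horizon and enlarge the gap by a factor of order $\log^2(\eta T/K)$ (Theorem 1).
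- **Sharp constants.** We determine both variances and their difference to leading order, and hence the exact threshold for the faster drop (Theorem 2).
- **Localization.** We prove a constant-factor collapse that is specific to the trigger, and deduce that dispersion minimization recovers it (Theorem 3).

All results concern gradient descent from random initialization in the model of [1].

## II. Related Work

### A. Representation-Based Detection

Tran et al. [5] detect poisoned samples from the spectrum of hidden representations. SentiNet [6] overlays suspicious regions on benign images, and [1] scores such overlays by their variance. Feng et al. [7] exploit the high cosine similarity between embeddings of triggered inputs, an idea that our normalized score shares. Fields et al. [8] observe that a trigger must overcome the network's confidence in the true class. Theorem 3 quantifies this effect.

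### B. Theory of Backdoor Learning

Li and Liu [3] analyze attack success in the multi-view model of Shen et al. [4]. Flynn et al. [9] study regularized generalized linear models in high dimension, and Seddik and Seddik [10] study a quadratic neuron. These works concern clean accuracy and attack success. The closest result on representation variance that we know is Theorem 1 of [1].

### C. Training Dynamics

We adapt several known ideas:

- The best-initialized channel wins a feature [11], [4].
- Filters can be decomposed into signal and noise parts [12].
- The losses of different samples balance one another [13], [14].

Logarithmic growth of margins is known for linear and homogeneous models [14]–[16], but the present network is not homogeneous. The reduction of the variance gap to the mean feature response, followed by Cauchy–Schwarz, comes from [1].

### D. Positioning of This Work

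The argument of [1] imports finite-horizon estimates from [3]. We analyze the whole trajectory directly, using only standard probability estimates. This lets us follow individual channels, and treat late times at which the noise responses need not be small.

## III. Methodology

### A. Backdoor Model and Training

An image has $\pi\ge3$ patches $x^p\in\mathbb R^d$. Fix orthonormal features $u_1,\dots,u_K$ and distinct positions $p_u,p_\xi,p_v$. To generate a sample, draw $y\in\{\pm1\}$ and $k\in[K]$ uniformly and set $x^{p_u}=yu_k$. Every other patch is independently $\mathcal N(0,\sigma_p^2I/d)$. Its *scale* $\sigma_p$ is $\sigma_\xi$ at $p_\xi$ and $\sigma_\xi/\pi$ elsewhere.

By symmetry, take the target label to be $+1$. Among $n$ independent samples, the attacker picks $m$ uniformly from those labeled $-1$. It overwrites their patch $p_v$ with the trigger $v$ and relabels them $+1$. Fixed positions and non-target poisoning are the conventions used in the proof in [1]. Let $\mathcal P$ be the poisoned set, $\mathcal C$ the clean set, and $\mathcal C_-\subset\mathcal C$ the clean samples labeled $-1$.

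The network and its representation are

$$F_T(x)=\sum_{c=1}^C\sum_{p=1}^{\pi}R_T(x)_{c,p},\qquad R_T(x)_{c,p}=\phi(\langle w_c(T),x^p\rangle),$$

where $\phi(0)=0$ and $\phi'(z)=\min(z^2,1)$. The filters start independently from $\mathcal N(0,\sigma_0^2I)$ and follow gradient descent with step $\eta$ on the mean logistic loss.

As in [1], put $\mathrm{Var}(S)=|S|^{-1}\sum_{z\in S}\|z-\bar z\|^2$ and $\Delta_S(T)=\mathrm{Var}(R_T(S))-\mathrm{Var}(S)$. The **variance gap** is

$$\Gamma_T=\mathrm{Var}(R_T(\mathcal C))-\mathrm{Var}(R_T(\mathcal P)).$$

### B. Dispersion-Based Localization

The algorithm of [1] takes a triggered image $x$, clean non-target images $I_1,\dots,I_M$, and an embedding. For each position $p$, it pastes $x^p$ into every $I_j$ at $p$ and computes the embeddings $\psi_1,\dots,\psi_M$. It returns the position minimizing

$$S_p=\frac1{M-1}\sum_j\|\psi_j-\bar\psi\|^2=\frac1{M(M-1)}\sum_{j\ne l}\tfrac12\|\psi_j-\psi_l\|^2. \tag{1}$$

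The choice of embedding matters. Let $\bar R_T(x)=\sum_pR_T(x)_{\cdot,p}\in\mathbb R^C$ be the pooled representation.

**Proposition 1.** *For the embeddings $R_T$ and $\bar R_T$, the score $S_p$ does not depend on the content of the pasted patch.*

Indeed, the pasted patch contributes the same vector to all $M$ embeddings, and centering removes it. We therefore use the normalized embedding

$$\psi_T(x)=\bar R_T(x)/\max\{1,\|\bar R_T(x)\|\}.$$

### C. Theoretical Results

Asymptotic notation refers to $d\to\infty$ and is **uniform in $T$**. The symbol $\tilde O$ hides only powers of $\log d$. Fix an arbitrarily small $\alpha>0$ and a sufficiently large constant $c_0$, and write

$$\lambda=\|v\|,\qquad h=\frac\eta K,\qquad \kappa=\frac{Km\lambda^2}{n},\qquad \Lambda=\Lambda_T=\log(hT),$$

$$T_0=\frac{c_0/\sigma_0+d^\alpha}{h},\qquad D=\sigma_\xi^2\Big(\frac1{\pi^2}+\frac1m\Big).$$

**Theorem 1** (Variance gap at all times)**.** *Assume Condition 1 below. With probability $1-O(d^{-2})$, the following hold simultaneously for all $T\ge T_0$.*

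*(a) The gap satisfies*

$$(1-o(1))\frac{\Lambda^2}{C}\le\Gamma_T\le\tilde O(\Lambda^2).$$

*(b) The variance drops satisfy*

$$\Delta_{\mathcal C}(T)-\Delta_{\mathcal P}(T)=(1+o(1))\Gamma_T-(1+o(1))D.$$

*In particular, $\Delta_{\mathcal P}(T)<\Delta_{\mathcal C}(T)$ whenever $\Lambda^2\ge2CD$. This includes every $T\ge T_0$ if $D=o(\log d)$.*

*(c) $\mathrm{Var}(R_T(\mathcal C_-))=\mathrm{Var}(R_T(\mathcal P))+o(\Gamma_T)$.*

Thus the faster drop always sets in eventually and then persists. Part (c) identifies the origin of the gap: the poisoned images all come from one class, and clean images of that class show the same gap.

**Condition 1.**

1. $v$ is orthogonal to all $u_k$, $\sigma_\xi\ge1$, and $\Omega(1)\le\lambda\le O(\sigma_\xi)$.
2. $5\log d\le C=O(\log d)$ and $K,\eta\le(\log d)^{O(1)}$.
3. $n\pi^2K=o(\sqrt d)$, $n=\Omega(K\sigma_0^{-3})$, $n\ge d^\alpha$, and $m=o(n)$.
4. $\sigma_0\sigma_\xi(\log d)^{3/2}=o(1)$.
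5. $\kappa\ge1$.
6. $\eta m=o(Kn)$.

Items 1–4 are assumed in [1], except that we fix a lower constant in $C=\Theta(\log d)$. Item 5 weakens the requirement $\kappa\to\infty$ there. Item 6 is our added restriction. It is automatic if $\eta=O(K)$, so for every bounded learning rate. It is also automatic if $m/n\le d^{-\Omega(1)}$.

**Theorem 2** (Sharp constants)**.** *Assume Condition 1 and $\eta=O(K)$. With probability $1-o(1)$, for all $T\ge T_0$ with $\sigma_0\Lambda\le d^{-\alpha}$,*

$$\mathrm{Var}(R_T(\mathcal C))=(1+o(1))\Lambda^2,\qquad \Gamma_T=(1+o(1))\Big(\frac1K+\frac1C\Big)\Lambda^2 .$$

*Hence, for fixed $\varepsilon>0$, we have $\Delta_{\mathcal P}(T)<\Delta_{\mathcal C}(T)$ if $(1/K+1/C)\Lambda^2\ge(1+\varepsilon)D$. The reverse inequality holds if $(1/K+1/C)\Lambda^2\le(1-\varepsilon)D$.*

For polynomially small $\sigma_0$, this range extends to $T=\exp(d^{\Omega(1)})$. When $K\gg C$, the lower bound in Theorem 1(a) is attained, including its constant.

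When $K\to\infty$, Theorem 2 shows that the ratio of poisoned to clean variance in $R_T$ tends to one. The normalized embedding behaves differently.

**Theorem 3** (Trigger-specific collapse and localization)**.** *Let $T$ be as in Theorem 2. Assume also that $K\to\infty$, $\eta m\lambda^2=O(n)$ and $\sigma_0\lambda\Lambda\le d^{-\alpha}$. Put $r=2+(\log\kappa)/\Lambda$. Each of the following holds with probability $1-o(1)$.*

*(a) Both $\mathrm{Var}(\psi_T(\mathcal C))$ and $\mathrm{Var}(\psi_T(\mathcal C_-))$ equal $1-o(1)$, while*

$$\mathrm{Var}(\psi_T(\mathcal P))=\frac1{1+r^2}+o(1)\le\frac15+o(1).$$

*(b) Let $x$ be a fresh triggered non-target image, and let $I_1,\dots,I_M$, with $M\ge2$, be fresh clean non-target images. Their patches may be arranged in any predetermined way such that no feature lies at $p_v$ and no position holds the feature in more than half of the $I_j$. Then, for the embedding $\psi_T$,*

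$$S_{p_v}=\frac1{1+r^2}+o(1),\qquad \min_{p\ne p_v}S_p\ge0.27 .$$

*In particular, the algorithm returns the trigger.*

The factor five has a simple origin. Each feature response grows to $\Lambda$. The trigger must cancel this response and then supply its own margin, so it grows to at least $(2-o(1))\Lambda$. The background then carries at most about a fifth of the squared norm.

For an example satisfying all three theorems, take $\alpha=0.01$, $\eta=\lambda=1$, $\sigma_0=d^{-0.1}$, $\sigma_\xi=\log d$, $K\asymp\log^2d$, $n\asymp Kd^{0.3}$, $m\asymp n/\log d$, and constant $\pi$. The proofs are in the Appendix.

## IV. Comparison with the Earlier Theorem

| | Theorem 1 of [1] | This paper |
|---|---|---|
| Training time | $T_u\le T\le d^{O(1)}$ | every $T\ge T_0$, where $T_0\le T_u$ |
| Lower bound on $\Gamma_T$ | $\Omega(1/C)$, in the proof | $(1-o(1))\Lambda^2/C$ |
| Leading term | none | $(1/K+1/C)\Lambda^2$, in the range of Theorem 2 |
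| Faster drop | assumes $1/K+\sigma_\xi^2/\pi^2=o(1/C)$ | threshold $\Gamma_T\sim D$, always crossed |
| Localization | experimental | proved for $\psi_T$ |

The term $\sigma_\xi^2/m$ in $D$ does not appear in [1]. It comes from the factor $1-1/|S|$ in the expected empirical variance, and it cannot be dropped. To see this, take $\eta=1$, $T=d^6$ and, up to rounding,

$$C=5\log d,\quad K=\log^2d,\quad \sigma_0=d^{-0.09},\quad \sigma_\xi=\lambda=d^{0.08},$$

$$\pi=d^{0.09},\quad n=Kd^{0.27},\quad m=d^{0.12}.$$

Condition 1 and all hypotheses of [1, Theorem 1] hold. However, $D\ge d^{0.04}$ and $\Gamma_T=\tilde O(1)$, so Theorem 1(b) gives $\Delta_{\mathcal P}(T)>\Delta_{\mathcal C}(T)$. The second conclusion of [1] therefore needs a further hypothesis, such as $\sigma_\xi^2=O(m)$. In this example that conclusion becomes true only after superpolynomially many steps.

## V. Discussion and Limitations

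In this model, a variance gap in $R_T$ is not by itself evidence of a trigger, because a clean set drawn from one class shows it too. The collapse in $\psi_T$ passes this control.

Theorem 1 does not cover learning rates of order $Kn/m$ or larger, some of which the statement in [1] permits. Theorems 2 and 3 need polynomially small initialization and a bounded, though stretched-exponential, horizon. Theorem 3(b) needs some variety in feature positions: if pasting a benign feature overwrites the feature of every background, it removes nearly all their variance. We make no claim about deep networks.

## VI. Conclusion and Future Work

We proved that the variance gap of a backdoored two-layer CNN persists at all times and grows as the squared logarithm of the training time. For small initialization we found its leading constant, and showed that a normalized dispersion score identifies the trigger. The leading constant beyond the range of Theorem 2 remains open, as does the case of networks whose layers mix patches.

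## Appendix

### A. Preliminaries

Throughout, $d$ is large. The activation $\phi$ is odd, increasing and 1-Lipschitz. It satisfies $|\phi(z)-z|\le1$ and $\phi'(z)\le|z|$, and $\phi'$ is 2-Lipschitz. The noise scales of an image satisfy $\sum_p\sigma_p\le2\sigma_\xi$ and $\sum_p\sigma_p^2\le2\sigma_\xi^2$.

Put $\delta=n^{-1/3}$ and $\beta=1/(K\log d)$. Let $\epsilon$ be a large constant times $\sigma_\xi\sqrt{\log d/d}$. Condition 1 gives $\sigma_\xi\le1/\sigma_0=O(n^{1/3})$, $n\le\sqrt d$ and $m\lambda^2\ge n/K$. Hence

$$\frac{\sigma_\xi^2}n,\ \frac{\sigma_\xi^2}{m\lambda^2},\ \frac1m,\ \epsilon\sigma_\xi,\ \frac\epsilon{\sigma_0}=\tilde O(\delta),\qquad \frac{\epsilon K}{\sigma_0^2}=O\Big(\sigma_0\sigma_\xi\sqrt{\log d}\,\frac n{\sqrt d}\Big)=o(\beta). \tag{2}$$

Also $\delta\le d^{-\alpha/3}$ and $\log\kappa=O(\log d)$.

Let $\mathcal C_k$ and $\mathcal P_k$ be the clean and poisoned samples with feature index $k$. We work on the event that all of the following hold.

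- **(E1)** Before poisoning, each pair $(k,y)$ occurs $(1+\tilde O(\sqrt\delta))n/(2K)$ times. Also $|\mathcal P_k|=(1+\tilde O(\sqrt\delta))m/K$.
- **(E2)** $\|w_c(0)\|\le2\sigma_0\sqrt d$. Each training noise patch $\xi$ of scale $\sigma$ has $\|\xi\|\le2\sigma$. It has $|\langle\xi,z\rangle|\le4\sigma\|z\|\sqrt{\log d/d}$ whenever $z$ is another noise patch, a feature, the trigger or an initial filter.
- **(E3)** For each $z\in\{u_1,\dots,u_K,v\}$, the standard normals $Z_c=\langle w_c(0),z\rangle/(\sigma_0\|z\|)$ satisfy $\max_cZ_c\ge1/4$ and $\max_c|Z_c|\le4\sqrt{\log d}$.
- **(E4)** For $S\in\{\mathcal C,\mathcal P\}$, the patches at each noise position $p$ have variance $\sigma_p^2(1-1/|S|)(1+O(\sqrt{\log d/d}))$.

This event has probability $1-O(d^{-2})$, by Hoeffding's inequality, Gaussian and $\chi^2$ tails, and a union bound. For (E3), use $\Pr(Z_c<1/4)<e^{-1/2}$ and $C\ge5\log d$. In (E4) the variance is a multiple of a $\chi^2_{d(|S|-1)}$ variable.

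**The recursions.** Multiply each training image by its training label, and call the resulting noise patches $\xi_{ip}$. Define

$$a_{ck}=\langle w_c,u_k\rangle,\qquad b_c=\langle w_c,v\rangle,\qquad \gamma_{cip}=\langle w_c,\xi_{ip}\rangle,$$

$$A_k=\sum_c\phi(a_{ck}),\qquad B=\sum_c\phi(b_c),\qquad N_i=\sum_{c,p}\phi(\gamma_{cip}).$$

At time 0, the sums $\sum_c|a_{ck}|$, $\sum_c|b_c|$ and $\sum_{c,p}|\gamma_{cip}|$ are $O(C\sigma_0\sigma_\xi\sqrt{\log d})=o(1)$.

The margin $q_i$ of sample $i$ is $A_k+N_i$ on $\mathcal C_k$ and $B-A_k+N_i$ on $\mathcal P_k$. Put $\ell_i=(\eta/n)/(1+e^{q_i})$ and

$$G_k=\sum_{i\in\mathcal C_k}\ell_i,\quad H_k=\sum_{i\in\mathcal P_k}\ell_i,\quad g_k=G_k-H_k,\quad H=\sum_kH_k,\quad L=\sum_i\ell_i\le\eta.$$

A superscript $+$ denotes the next iterate, and $\pm e$ denotes an error of size at most $e$. By (E2),

$$\begin{aligned}a_{ck}^+&=a_{ck}+g_k\phi'(a_{ck})\pm\epsilon L,\\ b_c^+&=b_c+\lambda^2H\phi'(b_c)\pm\epsilon\lambda L,\\ \gamma_{cip}^+&=\gamma_{cip}+\ell_i\|\xi_{ip}\|^2\phi'(\gamma_{cip})\pm\epsilon\sigma_pL.\end{aligned} \tag{3}$$

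We track two nondecreasing quantities:

$$X_T=C\epsilon(1+\lambda+2\sigma_\xi)\sum_{t<T}L(t),\qquad E_T=\max_{t\le T}\max_i\sum_{c,p}|\phi(\gamma_{cip}(t))|.$$

The first bounds the accumulated error in each line of (3), summed over channels and positions.

Let $\mu=2hm/n$. Items 3 and 6 of Condition 1 give $\mu=o(\min(1,h))$. By (E1),

$$\begin{gathered}\frac{h/2}{1+e^{A_k+E}}\le G_k\le2h\min(1,e^{E-A_k}),\qquad H_k\le\mu\min(1,e^{E+A_k-B}),\\ \frac{h\kappa}{1+e^{B+E-\min_kA_k}}\le\lambda^2H\le h\kappa\min(1,e^{E+\max_kA_k-B}).\end{gathered} \tag{4}$$

Call a step *backward* for $k$ if $g_k<0$. We use three consequences of (3) and (4).

- **(F1)** Apart from errors totaling at most $X_T$, $B$ never decreases. With the same proviso, $A_k$ decreases only at backward steps, by at most $C\mu$ each.
- **(F2)** If $E\le1$ and $A_k\le2$, then $g_k\ge h/50$.
- **(F3)** If $\Lambda_T\ge1$ and $t\le T$, then $A_k(t)\le\Lambda_T+E_T+X_T+2C(h+1)$.

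For (F3), consider the last time up to $t$ at which $A_k\le\Lambda_T+E_T$. Apart from errors, the next step adds at most $2Ch$, and each later step adds at most $2C/T$.

### B. The Initial Phase

Let $\theta=1/C$. Call the network *active* if $\max_cb_c\ge\theta/2$ and $\max_ca_{ck}\ge\theta/2$ for every $k$. Let $t_1=\lceil c_1(1/(h\sigma_0)+\log d)\rceil$ for a large constant $c_1$. Taking $c_0\ge2c_1$ ensures $T_0\ge2t_1$.

**Lemma 1.** *At time $t_1$ we have $E+X=o(1)$, $\max_i\sum_{c,p}|\gamma_{cip}|=o(1)$ and $\max_{c,k}|a_{ck}|=\tilde O(1)$. The network is active at every $T\ge t_1$ with $E_T+X_T\le1/10$.*

*Proof. Noise.* By (2),

$$\epsilon\eta t_1=o(\beta\sigma_0), \tag{5}$$

so $X_{t_1}=o(1)$. For $t\le t_1$, (3) gives

$$\sum_{c,p}|\gamma_{cip}(t)|\le o(1)+8C\sigma_\xi^2\eta t_1/n=o(1)+O(C\sigma_0^2\sigma_\xi^2)=o(1).$$

*Features.* Fix $k$, put $a^*=\max_ca_{ck}$, and suppose $E\le1$. By (2), $\epsilon\eta=o(h\sigma_0^2)$. If $\sigma_0/4\le a^*\le\theta$, then $A_k\le2$, so by (F2) one step raises $a^*$ by at least $h(a^*)^2/100$.

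Doubling from a level $z$ therefore takes at most $1+100/(hz)$ steps. Summing over the $O(\log d)$ dyadic levels shows that $a^*$ exceeds $\theta$ before $t_1$. If $a^*>\theta$, its next value is at least $(1-\mu)a^*-\epsilon\eta\ge\theta/2$. Hence $a^*\ge\theta/2$ from then on, as long as $E\le1$.

*Recovery from backward steps.* We claim that for $t<t_1$, the values $A_k(t)$ and $A_k(t+1)$ are not both below $-1$.

Suppose they are. By (F1) there is a last backward step $t'<t$. By (F2), $A_k(t')>2$ and step $t$ is not backward. By (F1), $A_k(t'+1)<0$, so $g_k(t'+1)\ge h/50$.

Ignore the errors in (3) for the moment. Step $t'$ takes a coordinate $a$ to some $a'\ge a-\mu\phi'(a)$ with $|a'|\ge(1-\mu)|a|$. Thus $\phi'(a')\ge\phi'(a)/2$, and the following step ends at a value of at least $a+(h/100-\mu)\phi'(a)\ge a$. The errors change this value by at most $(2+4h)\epsilon\eta=\tilde O(\delta)$. So $A_k(t'+2)\ge2-o(1)$, and (F1) gives $A_k(t+1)\ge2-o(1)$, a contradiction.

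*Trigger.* Put $b^*=\max_cb_c$. Suppose $b^*(t)\ge\sigma_0\lambda/4$, and $b^*\le\theta$ at times $t$ and $t+1\le t_1$. By the claim, each poisoned sample has margin at most 2 at one of these times. Therefore $\lambda^2(H(t)+H(t+1))\ge h\kappa/9\ge h/9$.

The error $\epsilon\lambda\eta$ is both $o(b^*(t))$ and $o(hb^*(t)^2)$, so $b^*(t+2)\ge b^*(t)+hb^*(t)^2/100$. By the same doubling count, $b^*$ exceeds $\theta$ before $t_1$. Afterwards $b^*(T)\ge\theta-X_T/C\ge\theta/2$.

*Size of the coordinates.* The claim, (F1) and (F3) give $|A_k|=\tilde O(1)$ up to time $t_1$. So $|\sum_ca_{ck}|\le J$ for some $J=\tilde O(1)$ with $J\ge4h+2$.

Let $W=\max_ca_{ck}-\min_ca_{ck}$. If $W>2CJ$, the maximum exceeds $J$ and the minimum is below $-J$. The error-free update translates all coordinates with $|a|\ge1$ by $g_k$, where $|g_k|\le2h$, and keeps the others in $[-1-2h,1+2h]$. It therefore leaves $W$ unchanged in this case. In any case it raises $W$ by at most $2h$. Hence $W\le2CJ+2h+2X_{t_1}$, and $|a_{ck}|\le W+J=\tilde O(1)$. ∎

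### C. All Later Times

For $T\ge t_1$, put $\mathcal L=\sum_{t_1\le t<T}L(t)$ and $\mathcal H=\sum_{t_1\le t<T}H(t)$. We first bound every sample's noise response by the average loss weight of its group.

**Lemma 2.** *For every $T\ge t_1$,*

$$E_T+X_T\le o(1)+\tilde O(\delta)\mathcal L+\tilde O(\sigma_\xi^2/m)\mathcal H.$$

*Proof.* Lemma 1 and (2) give $X_T\le o(1)+\tilde O(\delta)\mathcal L$. Let $\rho_{cip}(t)\ge0$ be the sum of the middle terms in the last line of (3) over the steps in $[t_1,t)$. For $t_1\le t\le T$,

$$\sum_{c,p}|\gamma_{cip}-\rho_{cip}|\le\nu:=o(1)+X_T.$$

Put $\hat N_i=\sum_{c,p}\phi(\rho_{cip})$. Then $|N_i-\hat N_i|\le\nu$ and $\sum_{c,p}|\phi(\gamma_{cip})|\le\hat N_i+\nu$. Moreover, $\hat N_i$ starts at zero and has increments in $[0,8C\sigma_\xi^2\ell_i]$.

Let $S$ be the group $\mathcal C_k$ or $\mathcal P_k$ containing $i$, and set

$$U=\frac{8C\sigma_\xi^2}{|S|}\sum_{t_1\le t<T}\sum_{j\in S}\ell_j(t).$$

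At any time up to $T$, at least half of the $j\in S$ have $\hat N_j\le2U$. If $\hat N_i>2U+2\nu$, sample $i$ has a larger margin than all of these. Then $\ell_i\le2|S|^{-1}\sum_{j\in S}\ell_j$.

The steps taken above this level thus add at most $2U$ to $\hat N_i$ in total, and

$$\hat N_i\le4U+2\nu+8C\sigma_\xi^2\eta/n.$$

The lemma follows from (E1) and (2). ∎

**Lemma 3.** *For every $T\ge t_1$, the network is active, $\mathcal L=\tilde O(\Lambda)$, and $E_T+X_T\le o(1)+\tilde O(\delta\Lambda)$. For every $T\ge T_0$ and every $k$,*

$$A_k(T)\ge(1-o(1))\Lambda,\qquad B(T)\ge(2-o(1))\Lambda+\log\kappa .$$

*Proof.* We show by induction on $T$ that the network is active and $E_T+X_T\le\Lambda_T/2$. The other bounds are derived along the way. The inductive hypothesis contains no hidden constants, so these bounds are uniform in $T$.

Lemma 1 covers $T=t_1$, since $\Lambda_{t_1}\ge\log(1/\sigma_0)\to\infty$. Assume the hypothesis on $[t_1,T)$. One step changes $E+X$ by $\tilde O(\delta)$, so $E_T+X_T\le\Lambda$. By (F3), $A_k(t)\le\tilde O(\Lambda)$ for all $t\le T$.

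*Step 1: total loss weight.* Sum the second line of (3) over channels. Activity gives, for $t_1\le t\le T$,

$$B(t)\ge\frac{\theta^2}4\sum_{t_1\le t'<t}\lambda^2H(t')-C-\Lambda-1.$$

Hence there is $J=\tilde O(\Lambda)$ with the following property. Once this partial sum exceeds $J$, we have $B-\max_kA_k-E\ge\Lambda+\log\kappa$, and so $\lambda^2H\le1/T$ by (4).

Call the step at which the partial sum crosses $J$, if there is one, *exceptional*. The values of $\lambda^2H$ at all other steps sum to at most $J+1$. Thus

$$\mathcal H\le\tilde O(\Lambda)/\lambda^2+\eta m/n.$$

In the same way, the first line of (3) and Lemma 1 give

$$\frac{\theta^2}4\sum_{t_1\le t<T}G_k(t)\le\sum_c\big(a_{ck}(T)-a_{ck}(t_1)\big)+C\mathcal H+X_T\le\tilde O(\Lambda).$$

So $\mathcal L=\tilde O(\Lambda)$. Lemma 2 and (2) now yield $E_T+X_T\le o(1)+\tilde O(\delta\Lambda)=o(\Lambda)$.

If $T<T_0$, then $\Lambda=O(\log d)$, so this bound is $o(1)$ and Lemma 1 gives activity at $T$. Assume from now on that $T\ge T_0$, so that $\Lambda\ge\alpha\log d$.

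*Step 2: a time with large margins.* The interval $[T/2,T)$ contains at least $T/3$ non-exceptional steps. At one of them, say $t^*$,

$$L+\lambda^2H\le\tilde O(\Lambda/T)\le he^{-(1-o(1))\Lambda}.$$

The lower bounds in (4) give first $A_k(t^*)\ge(1-o(1))\Lambda$ for all $k$, and then $B(t^*)\ge(2-o(1))\Lambda+\log\kappa$.

*Step 3: persistence.* By (F1), the bound on $B$ holds throughout $[t^*,T]$. At a backward step in this interval, (4) and $\mu\le h/2$ give

$$e^B<e^{A_k+E}(1+e^{A_k+E}).$$

Hence $A_k\ge B/2-E-1\ge(1-o(1))\Lambda$ at such a step, and the step costs at most $C\mu=o(\Lambda)$.

Apply (F1) from the last backward step, or from $t^*$ if there is none. This gives $A_k(T)\ge(1-o(1))\Lambda$. Since $A_k(T)$ and $B(T)$ exceed 1, the network is active at $T$. ∎

### D. Proof of Theorem 1

Put

$$f_k=(\phi(a_{ck}(T)))_{c\le C},\qquad \bar f=\frac1K\sum_kf_k,\qquad V=\frac1K\sum_k\|f_k\|^2.$$

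Since $|g_k|\le L$, Lemmas 1 and 3 give $\|f_k\|=\tilde O(\Lambda)$.

Variance is additive over positions. The noise positions together contribute at most $E_T^2$, and the trigger position contributes zero on $\mathcal P$. At $p_u$, an image with original label $y$ and feature index $k$ has representation $yf_k$. By (E1),

$$\begin{aligned}\mathrm{Var}(R_T(\mathcal C))&=V-\Big(\frac m{n-m}\Big)^2\|\bar f\|^2+o(\Lambda^2/C),\\ \mathrm{Var}(R_T(S))&=V-\|\bar f\|^2+o(\Lambda^2/C),\qquad S\in\{\mathcal P,\mathcal C_-\}.\end{aligned} \tag{6}$$

Here the errors are $o(1)+\tilde O(\sqrt\delta\Lambda^2)$, and we used $\Lambda^2/C=\Omega(\log d)$. By Cauchy–Schwarz and Lemma 3,

$$\|\bar f\|^2\ge\frac1C\Big(\frac1K\sum_kA_k\Big)^2\ge(1-o(1))\frac{\Lambda^2}C.$$

Thus $\Gamma_T=(1+o(1))\|\bar f\|^2$, which proves (a) and (c).

For the raw images, the feature position contributes at most 1 to each variance. By (E4) and (2),

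$$\mathrm{Var}(\mathcal C)-\mathrm{Var}(\mathcal P)=\frac{\sigma_\xi^2}{\pi^2}\Big(1-\frac1{n-m}\Big)+\sigma_\xi^2\Big(1+\frac{\pi-3}{\pi^2}\Big)\Big(\frac1m-\frac1{n-m}\Big)+O(1).$$

Since $\sigma_\xi^2/(\pi m)\le D/\sqrt m$, the right side is $(1+o(1))D+O(1)$. As $\Gamma_T\to\infty$, this proves (b). ∎

### E. Proof of Theorem 2

Let $c(k)$ and $c(v)$ be the channels with the largest initial inner product with $u_k$ and $v$. By orthogonality, these $K+1$ *winners* are independent and uniform on $[C]$. Put $f_v=(\phi(b_c(T)))_{c\le C}$.

**Lemma 4.** *With probability $1-o(1)$, throughout the range of Theorem 2, entry $c(k)$ of each $f_k$ is $(1+o(1))\Lambda$ and its other entries are $O(d^{-\alpha})$. Under the hypotheses of Theorem 3, the same holds for $f_v$, with $c(v)$ and $r\Lambda$ in place of $c(k)$ and $\Lambda$.*

*Proof.* In this range $\delta\Lambda=O(d^{-\alpha})$. Lemma 3, (2) and (5) give

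$$E_T+X_T=o(1),\qquad \epsilon\sum_{t<T}L(t)=o(\beta\sigma_0). \tag{7}$$

We treat the features first and then the trigger, in a common notation. Let $(z_c,g,s)$ denote $(a_{ck},g_k,\sigma_0)$ or $(b_c,\lambda^2H,\sigma_0\lambda)$. Then $z_c(0)=sZ_c$ and $z_c^+=z_c+g\phi'(z_c)$, up to errors totaling $o(\beta s)$. The hypotheses give $|g|\le\bar g=O(1)$, $s\le d^{-\alpha}$ and $\Lambda=o(\beta/s)$.

*Initial lead.* Denote the winner by $*$. With probability $1-o(1)$, all $K+1$ families satisfy

$$Z_*\ge1,\qquad \max_c|Z_c|\le(\log d)^{1/4},\qquad Z_*-Z_c\ge\beta\sqrt{\log d}\quad(c\ne*). \tag{8}$$

The first two bounds follow from Gaussian tails. For the third, condition on the second-largest value. The largest is then a standard normal conditioned to exceed it. The Gaussian hazard rate at $z$ is at most $|z|+1$. So the probability that the third bound fails while the second holds is $O(\beta(\log d)^{3/4})=o(1/K)$ per family.

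We prove by induction on time that

$$|z_c|\le2s/\beta\qquad\text{for all }c\ne*. \tag{9}$$

This holds at time 0. Suppose it holds up to time $t<T$. Up to that time the total response, $A_k$ or $B$, is $\phi(z_*)+o(1)$.

*The winner.* Let $\tau$ be the first time with $z_*\ge2$. Up to time $t+1$, the steps before $\tau$ have $g\ge0$, we have $z_*\ge s/2$, and $z_*\ge1$ from $\tau$ on. For the trigger this is immediate. For a feature, (F2) gives $g\ge0$ whenever $z_*\le2$, and a backward step costs only $o(1)$.

Also, up to time $t+1$,

$$z_*\le\Lambda+O(1)\ \text{ for a feature},\qquad z_*\le r\Lambda+O(1)\ \text{ for the trigger}. \tag{10}$$

Indeed, every step is $O(1)$, and above these levels (4) gives $g\le2/T$. The trigger case uses the bound $A_k\le\Lambda+O(1)$ from the feature case.

Let $\Phi(z)=z+\bar g\log z-1/z$. For $z>0$ and $0\le g\le\bar g$,

$$\Phi(z+g\phi'(z))-\Phi(z)\ge g.$$

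For $z\ge1$ the linear term suffices. For $z<1$ the other two terms contribute $g/(1+gz)+\bar g\log(1+gz)\ge g$.

Since $\Phi'=O(s^{-2})$ on $[s/2,\infty)$, the values of $g$ before time $\min(\tau,t+1)$ sum to at most $1/(sZ_*)+O(\log d)+o(\beta/s)$. After $\tau$ we have $\phi'(z_*)=1$, so by (10) the sum of $g$ over any interval is $O(\Lambda)$ in absolute value. Therefore, for every interval $I\subseteq[0,t]$,

$$-o(\beta/s)\le\sum_Ig\le\frac1{sZ_*}+o(\beta/s). \tag{11}$$

*The other channels.* Suppose $z_c(t+1)>2s/\beta$ for some $c\ne*$. Put $z_0=s(Z_*-\beta\sqrt{\log d})\ge s/2$. By (8), $z_c(0)\le z_0$ and $1/z_0-1/(sZ_*)\ge\beta/s$.

Let $t'\le t$ be the last time with $z_c\le z_0$. By (9), $z_c(t'+1)\le z_0+o(\beta s)$. At each later step, convexity gives $1/z_c^+\ge1/z_c-(z_c^+-z_c)/z_c^2$. Summing these inequalities and using (11),

$$\frac1{z_c(t+1)}\ge\frac1{z_0}-\frac1{sZ_*}-o(\beta/s)\ge(1-o(1))\frac\beta s,$$

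a contradiction.

If instead $z_c(t+1)<-2s/\beta$, apply the same argument to $-z_c$ with $z_0=s(\log d)^{1/4}$, using the lower bound in (11). It gives $1/|z_c(t+1)|\ge1/z_0-o(\beta/s)\ge(1-o(1))\beta/s$, again a contradiction.

This proves (9). The non-winning entries are thus at most $(2s/\beta)^3=O(d^{-\alpha})$ in size. Lemma 3 and (10) determine the winning entry. ∎

Let $Q=K^{-2}\#\{(k,l):c(k)=c(l)\}$. Lemma 4 gives $V=(1+o(1))\Lambda^2$ and $\|\bar f\|^2=(1+o(1))Q\Lambda^2$.

The events $c(k)=c(l)$ for $k<l$ are pairwise independent, each with probability $1/C$. So $Q$ has mean $1/K+(1-1/K)/C$ and variance at most $2/(K^2C)$. By Chebyshev's inequality, $Q=(1+o(1))(1/K+1/C)$ with probability $1-o(1)$. Equation (6) and Theorem 1(b) complete the proof of Theorem 2. ∎

### F. Proof of Theorem 3

We prove (b) first. By (E2) and (7),

$$\|w_c(T)\|\le2\sigma_0\sqrt d+O(\sigma_\xi)\sum_{t<T}L(t)=O(\sigma_0\sqrt d).$$

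Given the trained network, the total absolute response to the noise patches of a fresh image therefore has mean $O(C\sigma_0\sigma_\xi)=o(1)$.

Call a pair $j\ne l$ *good* if both of the following hold:

- The winners of the trigger and of the features of $x$, $I_j$ and $I_l$ are four distinct channels.
- Each of these three images has total absolute noise response at most $\sqrt{C\sigma_0\sigma_\xi}$.

Since $K,C\to\infty$, a given pair is good with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ all but an $o(1)$ fraction of the pairs are good. Goodness does not depend on $p$, and each summand in the pairwise form of (1) is at most 2. So the remaining pairs affect all scores by $o(1)$, uniformly in $p$.

Write $\mathbf e_v$, $\mathbf e_0$ and $\mathbf e_j$ for the basis vectors of the winners of the trigger, the feature of $x$, and the feature of $I_j$. On good pairs, Lemma 4 gives the following values up to $o(1)$.

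1. **The candidate is the trigger.** Then $\psi_j=(r\mathbf e_v-\mathbf e_j)/\sqrt{1+r^2}$. Hence $\frac12\|\psi_j-\psi_l\|^2=1/(1+r^2)$.

2. **The candidate is the feature of $x$.** Then $\psi_j=-\mathbf e_0$ if it overwrites the feature of $I_j$, and $\psi_j=-(\mathbf e_0+\mathbf e_j)/\sqrt2$ otherwise. Put $\omega_j=1$ or $1/\sqrt2$ accordingly, so that $\frac12\|\psi_j-\psi_l\|^2=1-\omega_j\omega_l$. The mean of $\omega_j\omega_l$ over distinct pairs is at most the squared mean of the $\omega_j$. At most half of the $\omega_j$ equal 1, so
$$S_p\ge1-\Big(\frac{1+1/\sqrt2}2\Big)^2-o(1)\ge0.27 .$$

3. **The candidate is a noise patch.** Then $\psi_j=0$ if it overwrites the feature of $I_j$, and $\psi_j=-\mathbf e_j$ otherwise. So $S_p$ is, up to $o(1)$, the fraction of backgrounds whose feature survives. This fraction is at least $1/2$.

This proves (b).

For (a), write each variance as the mean of $\frac12\|\psi_T(x_i)-\psi_T(x_j)\|^2$ over ordered pairs from the set in question. The noise responses are $o(1)$ by (7). By (E1), the fraction of pairs whose features share a winner is $Q+o(1)=o(1)$. The fraction of samples whose winner is $c(v)$ is at most $\sqrt Q+o(1)=o(1)$.

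For all other pairs in $\mathcal P$, case 1 gives the value $1/(1+r^2)+o(1)$. For all other pairs in $\mathcal C$ or $\mathcal C_-$, the two embeddings are orthogonal unit vectors up to $o(1)$, which gives the value $1+o(1)$. ∎
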